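\documentclass[11pt]{amsart}
\usepackage[text={440pt,575pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}

\title[The price of unknown margins]{The price of unknown margins in specification testing for copula regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
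We determine the minimax rates for testing and estimating the $L^2$-deviation of a regression function from a copula regression model when the margins of the $d$ covariates are unknown. The deviation is trimmed and measured on the copula scale, where it has smoothness $s=s_1\le\dots\le s_d$ in the $d$ directions. We assume bounded conditional fourth moments, a bounded design copula density on the trimming region, and a smooth, stably fitted copula family that contains independence. The errors may depend on the covariates. Unknown margins leave the rates unchanged if and only if $1/s\le 4+\sum_{j\ge2}1/s_j$. Otherwise they cost a power of the sample size. For one covariate and $s<1/4$, the classical rate $n^{-4s/(4s+1)}$ for the squared deviation splits into $n^{-5s/(2s+2)}$ for testing exact specification and $(n\log n)^{-2s}$ for estimation. For relevant hypotheses we find the separation rate, including its logarithmic factors, in every dimension and uniformly over all tolerances below a fixed constant. The rates for unknown margins are attained by a statistic that uses the covariates only through their ranks.
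\end{abstract}

\maketitle

\section{Introduction}

Consider the regression model
\begin{equation}
Y=m(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0,
\end{equation}
with a $d$-dimensional covariate. Let $F_0$ and $\F=(F_1,\dots,F_d)$ be the marginal distribution functions of $Y$ and $X$. The copula regression of \citet{Noh} approximates $m$ by
\begin{equation}\label{model}
m(x,\vartheta)=\frac{\int_0^1F_0^{-1}(v)\,c(v,\F(x),\vartheta)\dd v}{c_X(\F(x),\vartheta)},
\end{equation}
where $c(\cdot,\vartheta)$ is a parametric copula density and $c_X(u,\vartheta)=\int c(v,u,\vartheta)\dd v$. The margins are left unrestricted and are replaced by empirical distribution functions, so the covariates enter the fit through their ranks.

An unsuitable copula family can make this approximation very poor \citep{DVV}. \citet{DD} therefore introduced a weighted squared $L^2$-distance $M^2$ between $m$ and the fitted model, and developed inference for the hypotheses
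\begin{equation}\label{hyp}
H_0: M^2\le\Delta\quad\text{versus}\quad H_1: M^2>\Delta .
\end{equation}
The case $\Delta=0$ is exact specification, and $\Delta>0$ gives a relevant hypothesis. Their statistic, like that of \citet{Zheng}, smooths residuals using distances between covariates. It thus depends on the scale on which the covariates are recorded, although the model does not. This raises the question of how well misspecification can be detected and quantified if the margins really are arbitrary.

We answer this question for the version of $M^2$ that lives on the copula scale. We seek the smallest $\rho$ for which $M^2\le\Delta$ can be distinguished from $M^2\ge\Delta+\rho$. The assumptions, stated in Section~\ref{sec2}, are moment and density bounds, a smooth and stably fitted copula family containing independence, and anisotropic smoothness of the deviation. Under these assumptions, unknown margins are harmless exactly when the classical optimal bandwidth is at least of order $1/n$ in every direction. Beyond this point the problem changes in kind. For example, let $d=1$ and let the smoothness be $s<1/4$. With known margins the rate is $n^{-4s/(4s+1)}$ for every tolerance below a constant $\Delta_{\max}$. With unknown margins it is
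\begin{equation}\label{intro}
\rho\asymp\begin{cases}
n^{-5s/(2s+2)}, & 0\le\Delta\le n^{-1/2},\\[2pt]
\Bigl(\dfrac{\Delta}{n^2\log^2(e\sqrt n\,\Delta)}\Bigr)^{s/(1+s)}, & n^{-1/2}\le\Delta\le(n\log n)^{-2s},\\[8pt]
(n\log n)^{-2s}, & (n\log n)^{-2s}\le\Delta\le\Delta_{\max}.
\end{cases}
\end{equation}
In particular, quantifying a deviation is harder than detecting it by a power of $n$.

The rates for known margins are classical in form \citep{BR,IS}. Three regimes as in \eqref{intro} are familiar from tolerant testing in the $L^1$-distance, whereas the middle regime is absent for the $\ell_2$-distance in the Gaussian sequence model \citep{Canonne,Kania}. Here it arises for a quadratic functional because the design is seen only through ranks. For the related problem of variance estimation with $d=1$ and $s<1/4$, the rate is $n^{-2s}$ on a regular grid \citep{Wang} and $n^{-4s/(4s+1)}$ under an observed random design \citep{Shen}. All rates in \eqref{intro} lie strictly between these two.

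The closest earlier work is in distribution testing. \citet{DKN} proved that detecting a fixed discrepancy on $k$ unknown intervals between two univariate distributions takes of order $k^{4/5}$ observations. Their test uses neighbouring order statistics, and their lower bound uses a Ramsey reduction to ranks, which we adapt. The exponent $4/5$ also appears in \citet{FH}, and \citet{DKL} treat unions of rectangles. The case $d=1$, $\Delta=0$ of our result is the regression counterpart of that exponent. These results concern an exact null hypothesis. To our knowledge, the rates for positive tolerance, the estimation rate and the anisotropic phase boundary are new.

Two facts drive the proofs. First, the number of auxiliary observations falling between two covariate values yields unbiased estimates of a class of kernels on the unobserved copula scale. This class contains kernels of bandwidth $1/(n\log n)$ with acceptable variance. Second, if a symmetric pattern is repeated $q$ times in an interval, then the law of the responses, ordered by the covariate, is an even polynomial in $1/q$. A few intervals with slow oscillation can therefore imitate many intervals with fast oscillation. Pairing polynomial approximation with moment matching goes back to \citet{LNS}, and the gain from $n$ to $n\log n$ parallels the estimation of unseen species \citep{OSW,WY}.

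Section~\ref{sec2} describes the setting. Section~\ref{sec3} constructs the statistic, and Section~\ref{sec4} states the minimax results. Section~\ref{sec5} lists open questions. The theorems are proved in Appendix~\ref{appA}, and the auxiliary lemmas in Appendix~\ref{appB}.

\section{Copula regression with unknown margins}\label{sec2}

We observe $n$ independent copies of $(X,Y)$. All margins are continuous, $U=\F(X)$ has a density $c_X$, and $\mathsf C$ denotes the copula of $(Y,X)$. The fitting method determines a pseudo-true parameter $\vartheta^*=\vartheta^*(\mathsf C)\in\Theta\subset\R^l$, and we write $m^*=m(\cdot,\vartheta^*)$.

Fix $\delta\in(0,1/4)$ and a trimming function $w\in C_c^\infty((\delta,1-\delta)^d)$ with $w=1$ on $[1/4,3/4]^d$. Put $k(v,u,\vartheta)=w(u)c(v,u,\vartheta)$ and
\[
A(u,\vartheta)=\int_0^1k(v,u,\vartheta)\dd v,\qquad B(u,\vartheta)=\int_0^1F_0^{-1}(v)k(v,u,\vartheta)\dd v .
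\]
The weighted residual is $e=YA(U,\vartheta^*)-B(U,\vartheta^*)$. We define $\Gamma(u)=c_X(u)\E(e\mid U=u)$, extended by zero to $\R^d$, and
\begin{equation}\label{M2}
M^2=\|\Gamma\|_2^2=\int (m-m^*)^2(\F^{-1}(u))\,c_X(u,\vartheta^*)^2\,c_X(u)^2\,w(u)^2\dd u .
\end{equation}
Apart from the trimming, this is the measure of \citet{DD} computed for $(U,Y)$ in place of $(X,Y)$. It does not depend on $F_1,\dots,F_d$.

Fix $L\ge4$ and $0<s=s_1\le\dots\le s_d$, and let $\widehat\Gamma$ be the unitary Fourier transform of $\Gamma$. We use the following assumptions.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} The function $k$ is bounded. The map $(u,\vartheta)\mapsto k(\cdot,u,\vartheta)\in L^2(0,1)$ and its $u$-derivatives of every order are bounded, and each is Lipschitz in $\vartheta$ uniformly in $u$.
\item\label{R2} The functional $\vartheta^*$ is defined on a set $\mathcal C$ of copulas and is Lipschitz for the supremum norm. The set $\mathcal C$ contains a neighbourhood of the independence copula $\Pi$, and $c(\cdot,\vartheta^*(\Pi))\equiv1$.
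\item\label{R3} We have $\mathsf C\in\mathcal C$, $\E(Y^4\mid X)\le L$, and $c_X\le L$ on $[\delta,1-\delta]^d$.
\item\label{R4} For all $t\ge1$ and $j\le d$, we have $\int_{|\zeta_j|>t}|\widehat\Gamma(\zeta)|^2\dd\zeta\le Lt^{-2s_j}$.
\end{enumerate}
Conditions \ref{R1} and \ref{R2} concern the working model. We write $\cP$ for the class of laws satisfying \ref{R3} and \ref{R4}. The margins of $X$ are arbitrary in $\cP$, and $M^2$ is bounded on $\cP$. Condition \ref{R4} describes an anisotropic Besov ball, which contains H\"older and Sobolev balls of the same smoothness. Unlike \citet{DD}, we do not require $\varepsilon$ to be independent of $X$; see however Proposition~\ref{indep}.

\begin{remark}
Conditions \ref{R1} and \ref{R2} hold for Gaussian copulas whose correlation matrices have eigenvalues at least $\delta$, if $\vartheta^*$ is obtained by inverting Kendall's tau and projecting onto $\Theta$. In this case $\mathcal C$ consists of all copulas.

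They also hold for the pseudo-likelihood parameter if $\Theta$ is compact, $\log c$ is smooth on $[0,1]^{d+1}\times\Theta$, and $\Pi$ corresponds to a unique interior parameter with nonsingular information. Indeed, by integration by parts the map $\mathsf C\mapsto\int\log c(\cdot,\vartheta)\dd\mathsf C$ is Lipschitz into $C^2(\Theta)$, so the maximizer is unique and Lipschitz near $\Pi$. This covers the bivariate FGM and Frank families on compact interior parameter sets. Our upper bounds use \ref{R2} only to obtain an estimator with $\sup_{\cP}\E|\hat\vartheta-\vartheta^*|^2=O(1/n)$.
\end{remark}

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$, $L$, the $s_j$, the working model, the trimming and the error level $\alpha$ below. They never depend on $n$ or $\Delta$. We always take $n$ sufficiently large.

\section{A rank-based estimator and its stochastic properties}\label{sec3}

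\subsection{Kernels that can be estimated from ranks}

Fix an integer $r>s_d$. Let $T_D$ be the Chebyshev polynomial of degree $D\ge1$, and define
\begin{align}
P_D(z)&=1-\Bigl(\frac{(1-z)(1-T_D(1-2z))}{2D^2z}\Bigr)^r=\sum_{l=1}^{rD}p_{D,l}\,z^l,\label{PD}\\
b_D(i)&=\sum_{i<l\le rD}p_{D,l}\binom{2l-2-i}{l-1}2^{i+1-2l},\qquad i=0,1,\dots\notag
\end{align}
The constant term of $P_D$ vanishes because $T_D'(1)=D^2$.

Split the sample into parts $0,1,\dots,d+1$ of size $n_1=\lfloor n/(d+2)\rfloor$, and let $\lambda=n_1/2$. For $j=1,\dots,d$, draw an independent Poisson$(\lambda)$ number of observations from part $j$, and call their $j$-th coordinates \emph{cut points}. On the copula scale the cut points form a Poisson process of intensity $\lambda$. Let $N_j(x,x')$ be the number of them between $x_j$ and $x_j'$.

Given inverse bandwidths $\omega_1,\dots,\omega_d\in[1,n^2]$, set $D_j=\lceil\omega_j/\lambda\rceil$ and $\lambda_j=\omega_j/D_j\le\lambda$, and define
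\begin{equation}\label{aj}
a_j(N)=\lambda_j\,\E\, b_{D_j}\bigl(\mathrm{Bin}(N,\lambda_j/\lambda)\bigr),\qquad
\mu_j(\zeta)=P_{D_j}\Bigl(\frac{\lambda_j^2}{\lambda_j^2+\zeta^2}\Bigr).
\end{equation}
We will see that $a_j(N_j(x,x'))$ is unbiased for a kernel with Fourier multiplier $\mu_j$, evaluated at the unobserved difference $F_j(x_j)-F_j(x'_j)$.

\subsection{The estimator}

From part $0$ compute the empirical margins $\hat F_0,\hat\F$. Put $\hat\vartheta=\vartheta^*(\hat{\mathsf C})$, where $\hat{\mathsf C}\in\mathcal C$ minimizes the supremum distance to the empirical copula up to $1/n$. Let $\hat B$ be $B$ with $\hat F_0$ in place of $F_0$, truncated at $\pm L\|k\|_\infty$. For the observations in part $d+1$, put
\[
\hat e_i=Y_iA(\hat\F(X_i),\hat\vartheta)-\hat B(\hat\F(X_i),\hat\vartheta),
\]
and define
\begin{equation}\label{W}
W_n=\frac1{n_1(n_1-1)}\sum_{i\ne i'}\hat e_i\hat e_{i'}\prod_{j=1}^da_j\bigl(N_j(X_i,X_{i'})\bigr).
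\end{equation}
If one of the Poisson numbers exceeds $n_1$, we set $W_n=0$. The statistic depends on the covariates only through their ranks. It estimates
\[
Q=Q(\Gamma)=\int|\widehat\Gamma(\zeta)|^2\prod_{j=1}^d\mu_j(\zeta_j)\dd\zeta .
\]

\begin{theorem}\label{thmW}
Assume \emph{\ref{R1}--\ref{R3}} and let $D=\max_jD_j$.

\emph{(a)} We have $0\le Q\le M^2$, and there is a constant $C_0$ such that
\begin{equation}\label{nu}
\E|W_n-Q|\le\nu(M^2),\qquad \nu(x):=C_0^D\Bigl(\sqrt{\frac xn}+\frac{\sqrt{\omega_1\cdots\omega_d}}n\Bigr).
\end{equation}

\emph{(b)} If \emph{\ref{R4}} also holds, then
\begin{align}
M^2-Q&\lesssim\sum_{j=1}^d\omega_j^{-2s_j},\label{bias}\\
Q&\gtrsim M^2\min\{1,\omega_1^2M^{2/s}\}\quad\text{whenever } M^2\ge4L\sum_{j\ge2}\omega_j^{-2s_j}.\label{leak}
\end{align}
\end{theorem}

The factor $C_0^D$ is the cost of a bandwidth $D$ times smaller than the spacing of the cut points. Inequality \eqref{leak} says that still finer oscillations are damped but remain visible. If the margins of $X$ are known, the cut points can be simulated with intensity $\lambda=n^2$. The same proof then gives the theorem with $D=1$ for all admissible $\omega_j$.

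\section{Minimax rates for exact and relevant hypotheses}\label{sec4}

Fix $\alpha\in(0,1/2]$. Let $\rho_n(\Delta)$ be the infimum of all $\rho>0$ for which some, possibly randomized, test $\psi$ satisfies
\begin{equation}\label{risk}
\sup_{P\in\cP:\,M^2\le\Delta}\E_P\psi+\sup_{P\in\cP:\,M^2\ge\Delta+\rho}\E_P(1-\psi)\le\alpha .
\end{equation}
The test may use the raw observations in any way. Define $\rho_n^{\rm kn}(\Delta)$ in the same manner for the subclass in which $F_1,\dots,F_d$ are known, say uniform. Put
\[
\kappa=\sum_{j\ge2}\frac1{s_j},\qquad \rho_0=n^{-10/(4+\kappa+4/s)},\qquad
\Delta_0=n^{-1/2}\rho_0^{-\kappa/4},\qquad \Delta_1=(n\log n)^{-2s}.
\]

\begin{theorem}\label{main}
Assume \emph{\ref{R1}} and \emph{\ref{R2}}. There is a constant $\Delta_{\max}>0$ such that the following statements hold uniformly in $\Delta\in[0,\Delta_{\max}]$.

\emph{(a)} With known margins, $\rho^{\rm kn}_n(\Delta)\asymp n^{-4/(4+\kappa+1/s)}+\sqrt{\Delta/n}$.

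\emph{(b)} If $1/s\le4+\kappa$, then $\rho_n(\Delta)\asymp\rho_n^{\rm kn}(\Delta)$.

\emph{(c)} If $1/s>4+\kappa$, then
\begin{equation}\label{rate}
\rho_n(\Delta)\asymp\begin{cases}
\rho_0,&0\le\Delta\le\Delta_0,\\[2pt]
\Bigl(\dfrac{\Delta}{n^2\log^2(e\Delta/\Delta_0)}\Bigr)^{s/(1+s)},&\Delta_0\le\Delta\le\Delta_1,\\[8pt]
(n\log n)^{-2s},&\Delta_1\le\Delta\le\Delta_{\max}.
\end{cases}
\end{equation}
In this case $\rho_n(\Delta)$ exceeds $\rho_n^{\rm kn}(\Delta)$ by at least a fixed power of $n$.

For suitable $\omega_1,\dots,\omega_d$, the rates in \emph{(b)} and \emph{(c)} are attained by the test that rejects when
\begin{equation}\label{test}
W_n>\Delta+2\nu(\Delta)/\alpha .
\end{equation}
\end{theorem}

\begin{corollary}\label{est}
Under \emph{\ref{R1}} and \emph{\ref{R2}},
\[
\inf_{\hat M^2}\sup_{P\in\cP}\E_P|\hat M^2-M^2|\asymp n^{-1/2}+n^{-4/(4+\kappa+1/s)}+(n\log n)^{-2s}.
\]
With known margins the last term is absent.
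\end{corollary}

\begin{remark}\label{rem}\leavevmode
\begin{itemize}
\item[(a)] Case (c) requires $s<1/4$. With isotropic smoothness it occurs only for $d=1$, so unknown margins are then free for all $d\ge2$. With anisotropic smoothness it occurs in every dimension.
\item[(b)] For tests that use the first covariate only through its ranks, the lower bounds hold at every fixed choice of continuous covariate margins. For arbitrary tests, the unfavourable margin depends on $n$ and on the test, and has widely scattered support.
\item[(c)] The level of the test \eqref{test} does not rely on \ref{R4}. For $d=1$ and $\Delta=0$ one may take $r=1$ and $\omega_1=\lambda$, which gives $a_1(N)=(\lambda/2)\1\{N=0\}$. The test then adds up products of residuals that no cut point separates. It needs no choice of bandwidth and is rate optimal for all $s\le1/4$ at once. This gives, in that range, a procedure of the kind asked for in the outlook of \citet{DD}.
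\end{itemize}
\end{remark}

The lower bounds in Theorem~\ref{main} use errors whose law depends on $X$. A polynomial loss remains without this freedom.

\begin{proposition}\label{indep}
Assume \emph{\ref{R1}} and \emph{\ref{R2}}, and let $d=1$ and $s<1/4$. If $\cP$ is restricted to laws under which $\varepsilon$ is independent of $X$, then still $\rho_n(0)\asymp n^{-5s/(2s+2)}$.
\end{proposition}

The method also applies to the dependence measure
\[
\xi=6\int_0^1\!\!\int_0^1\PP(F_0(Y)\le v\mid U=u)^2\dd u\dd v-2
\]
of \citet{DSS} and \citet{Chat}. See \citet{DH} for efficient estimation of measures of this type.

\begin{corollary}\label{xi}
Let $d=1$ and $0<s<1/4$. Consider all laws with continuous margins for which $u\mapsto\PP(F_0(Y)\le v\mid U=u)$ is $s$-H\"older with constant $1$ for every $v$. Over this class, the minimax mean absolute error for estimating $\xi$ is of order $(n\log n)^{-2s}$.
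\end{corollary}

\section{Conclusion and outlook}\label{sec5}

Under \ref{R1}--\ref{R4}, ranks suffice for rate-optimal inference on the deviation \eqref{M2} when the margins are arbitrary. They are as informative as known margins as long as the required bandwidths are at least of order $1/n$. Below that scale, deviations can be quantified down to wavelength $1/(n\log n)$ and detected at polynomially shorter wavelengths.

Several questions remain. Our critical values come from moment bounds, and a sharp calibration would need a limit theory for \eqref{W}. Apart from Remark~\ref{rem}(c), we have not studied adaptation to the smoothness. For independent errors we have treated only $d=1$ and $\Delta=0$. It would also be useful to know how much regularity of the margins restores the classical rates.

\appendix
\section{Proofs of Main Theorems}\label{appA}

Throughout, $C$ and $c$ are positive constants that may change from line to line.

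\subsection*{Proof of Theorem~\ref{thmW}}

\begin{lemma}\label{mult}
We have $|b_D(i)|\le C^D$ for all $i$, and $b_D(i)=0$ for $i\ge rD$. The kernel $K_j(t)=\E\,a_j(\mathrm{Poi}(\lambda|t|))$ satisfies $\int K_j(t)e^{-\mathrm it\zeta}\dd t=\mu_j(\zeta)$. Moreover,
\[
c\min\{1,\omega_j^2/\zeta^2\}\le\mu_j(\zeta)\le1,\qquad 1-\mu_j(\zeta)\le(|\zeta|/\omega_j)^{2r}.
\]
\end{lemma}

The lemma gives $0\le Q\le M^2$. The Poisson numbers exceed $n_1$ with probability at most $Ce^{-cn}$. We may therefore argue as if the supply of cut points were unlimited, at an additive cost of $CQe^{-cn}$.

\emph{Step 1: the fitted residuals.} The Dvoretzky--Kiefer--Wolfowitz inequality, its multivariate version and \ref{R2} give
\[
\E\max_j\|\hat F_j-F_j\|_\infty^2+\E|\hat\vartheta-\vartheta^*|^2\lesssim1/n .
\]
By Minkowski's inequality and the moment bound,
\[
\E\|\hat F_0^{-1}-F_0^{-1}\|_1^2=\E\|\hat F_0-F_0\|_1^2\le n_1^{-1}\Bigl(\int\sqrt{F_0(1-F_0)}\Bigr)^2\lesssim1/n .
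\]
Hence $\E(\hat e-e)^2\lesssim1/n$ by \ref{R1}.

Outside an event of probability $Ce^{-cn}$ determined by part $0$, the residual $\hat e$ vanishes unless $U\in[\delta,1-\delta]^d$. The product of weights in \eqref{W} is at most $C^Dn^{2d}$ in absolute value, so the exceptional event contributes negligibly to \eqref{nu}. We discard it and condition on part $0$. Put $G(u)=c_X(u)\E(\hat e\mid U=u)$. Then
\begin{equation}\label{bdd}
\|G\|_\infty\le C,\qquad c_X(u)\E(\hat e^2\mid U=u)\le C,
\end{equation}
and $\|G-\Gamma\|_2^2$ has expectation $O(1/n)$. Also,
\[
|Q(G)-Q(\Gamma)|\le2M\|G-\Gamma\|_2+\|G-\Gamma\|_2^2 .
\]
It thus suffices to show that, for any fixed residual function satisfying \eqref{bdd},
\begin{equation}\label{var}
\E\bigl(W_n-Q(G)\bigr)^2\le C^D\bigl(\|G\|_2^2/n+\omega_1\cdots\omega_d/n^2\bigr).
\end{equation}

\emph{Step 2: proof of \eqref{var}.} Let $\K(u,u')$ be the product of weights in \eqref{W}, written on the copula scale. Given the cut points, $W_n$ has mean
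\[
Z=\iint G(u)G(u')\K(u,u')\dd u\dd u' .
\]
The $d$ processes of cut points are independent, so Lemma~\ref{mult} and Plancherel's identity give $\E Z=Q(G)$.

We have $\PP(\mathrm{Poi}(x)<rD)\le2^{rD}e^{-x/2}$. Jensen's inequality applied to \eqref{aj} therefore yields
\[
\bigl(\E\K(u,u')^2\bigr)^{1/2}\le\bar\K(u-u'),\qquad \bar\K(t):=C^D\prod_j\lambda_je^{-\lambda_j|t_j|/4}.
\]
Hoeffding's variance formula, followed by the inequalities of Minkowski and Young, gives
\[
\E(W_n-Z)^2\lesssim\frac{\|\bar\K*|G|\|_2^2}n+\frac{\|\bar\K\|_2^2}{n^2}\le C^D\Bigl(\frac{\|G\|_2^2}n+\frac{\lambda_1\cdots\lambda_d}{n^2}\Bigr).
\]

For the variance of $Z$ we use the Poincar\'e inequality for Poisson processes \citep[Theorem~18.7]{LP}. It states that $\Var Z\le\lambda\sum_j\int_0^1\E(\nabla_{j,z}Z)^2\dd z$, where $\nabla_{j,z}Z$ is the change caused by an extra cut point $z$ on axis $j$. With $S\sim\mathrm{Bin}(N,\lambda_j/\lambda)$,
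\[
a_j(N+1)-a_j(N)=(\lambda_j/\lambda)\,\lambda_j\,\E\bigl(b_{D_j}(S+1)-b_{D_j}(S)\bigr).
\]
Consequently $(\E(\nabla_{j,z}Z)^2)^{1/2}$ is at most
\[
\beta_j(z)=\frac{2\lambda_j}\lambda\iint|G(u)G(u')|\,\1\{z\text{ lies between }u_j,u_j'\}\,\bar\K(u-u')\dd u\dd u' .
\]
For fixed $t=u-u'$, the indicator confines $u_j$ to an interval of length $|t_j|$ when $z$ is fixed, and likewise confines $z$ when $u$ is fixed. Since $\int|t_j|\bar\K(t)\dd t\le C^D/\lambda_j$, we obtain
\[
\sup_z\beta_j(z)\le C^D/\lambda,\qquad \int\beta_j(z)\dd z\le C^D\|G\|_2^2/\lambda .
\]
Thus $\Var Z\le C^D\|G\|_2^2/\lambda$. As $\lambda\gtrsim n$, this proves \eqref{var} and part (a).

\emph{Step 3: proof of (b).} By Lemma~\ref{mult}, $1-\prod_j\mu_j(\zeta_j)\le\sum_j\min\{1,(|\zeta_j|/\omega_j)^{2r}\}$. Summing \ref{R4} over dyadic ranges of $|\zeta_j|$ gives \eqref{bias}, because $r>s_j$ and $M$ is bounded.

For \eqref{leak}, assume $M>0$ and put $t=\max\{1,(4L/M^2)^{1/(2s)}\}\asymp M^{-1/s}$. By \ref{R4}, the box $\{|\zeta_1|\le t,\ |\zeta_j|\le\omega_j\text{ for }j\ge2\}$ carries at least half of the integral of $|\widehat\Gamma|^2$. On this box $\prod_j\mu_j\gtrsim\min\{1,\omega_1^2/t^2\}$. \qed

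\subsection*{Proof of Theorem~\ref{main}: upper bounds}

By Markov's inequality, the test \eqref{test} has type I error at most $\alpha/2$. Its type II error is at most $\alpha/2$ as soon as
\begin{equation}\label{power}
Q-\Delta\ge4\nu(M^2)/\alpha .
\end{equation}

\emph{Parts (a) and (b).} Let $\rho=n^{-4/(4+\kappa+1/s)}$ and $\omega_j=\rho^{-1/(2s_j)}$, so that $\sqrt{\omega_1\cdots\omega_d}/n=\rho\ge1/n$. The condition $1/s\le4+\kappa$ is equivalent to $\max_j\omega_j\le n$. Hence $D$ is bounded in (b), while $D=1$ in (a). We obtain $Q\ge M^2-C\rho$ and
\[
\nu(M^2)\lesssim\rho+\sqrt{\Delta/n}+\sqrt{(M^2-\Delta)\rho}\qquad\text{for }M^2\ge\Delta.
\]
So \eqref{power} holds once $M^2-\Delta$ exceeds a large multiple of $\rho+\sqrt{\Delta/n}$.

\emph{Part (c).} Comparison of exponents shows that $1/s>4+\kappa$ implies
\[
n^{-1/2}<n^{-4/(4+\kappa+1/s)}<\rho_0<n^{-2s},
\]
with a gap of a power of $n$ in each inequality. We also have $\Delta_0=n^2\rho_0^{1+1/s}$, whence $n^{-1/2}\le\Delta_0\le\rho_0$. Define
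\begin{equation}\label{par}
\bar\Delta=\min\{\max\{\Delta,\Delta_0\},\Delta_1\},\qquad \ell=\log(e\bar\Delta/\Delta_0),\qquad \rho^{1+1/s}=\bar\Delta/(n\ell)^2 .
\end{equation}
Then $1\le\ell\le\log n$, and $\ell\asymp\log n$ if $\bar\Delta=\Delta_1$. Thus $\rho$ has the order stated in \eqref{rate}. Furthermore,
\begin{equation}\label{rel}
\bar\Delta\le\rho,\qquad \tfrac12\le(\rho/\rho_0)^{1+1/s}=e^{\ell-1}/\ell^2\le\bar\Delta/\Delta_0 .
\end{equation}

Take $\omega_j=\rho^{-1/(2s_j)}$ for $j\ge2$. The product of these numbers is $\rho^{-\kappa/2}\lesssim n\Delta_0^2=o(n)$, so $D_j=1$ for $j\ge2$. Take $\omega_1=D\lambda$ with $D=\lceil c\ell\rceil$, where $c$ is so small that $C_0^D\sqrt D\lesssim e^\ell$. Since $M$ is bounded,
\begin{equation}\label{noise}
\nu(M^2)\lesssim C_0^D\sqrt D\,\Delta_0\lesssim\bar\Delta .
\end{equation}
Suppose that $M^2\ge\Delta+C_1\rho$ with $C_1$ large. If $\Delta\ge\Delta_1$, then $\omega_1^{-2s}\asymp\rho$, and \eqref{power} follows from \eqref{bias} and \eqref{noise}. If $\Delta<\Delta_1$, then $\Delta\le\bar\Delta$, and \eqref{leak} gives
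\[
Q\gtrsim C_1\min\{\rho,(n\ell)^2\rho^{1+1/s}\}=C_1\bar\Delta .
\]
Again \eqref{power} follows. \qed

\subsection*{Proof of Theorem~\ref{main}: lower bounds}

We construct pairs of finitely supported priors. Suppose that they are carried by the two hypotheses in \eqref{risk}, except for total probability $1/10$, and that the two mixtures have total variation distance at most $1/4$. Then the sum of the errors of any test is at least $0.65>\alpha$.

\emph{Step 1: a submodel.} Let $g$ be a small function with $\int g=0$. Under $P_g$, let $X=U$ be uniform on $[0,1]^d$, and let $Y$ given $U=u$ have density $1+g(u)y$ with respect to the uniform law on $[-\sqrt3,\sqrt3]$. Then $Y$ is uniform with variance one, and $\E(Y\mid U)=g(U)$. Write $M^2(g)$ for the deviation of $P_g$, and put $\|g\|_*=\sup_u|\int_{[0,u]}g|$.

For $\rho\le1$ and a small constant $\epsilon>0$, we use from now on the notation
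\[
\tau^2=\epsilon\rho,\qquad \omega_j=\rho^{-1/(2s_j)}\quad(1\le j\le d).
\]

\begin{lemma}\label{embed}
There are $\theta_0>0$ and $g_0\in C_c^\infty((1/4,1/2)^d)$, with $\int g_0=0$, $\|g_0\|_2=1$ and $\theta_0\|g_0\|_\infty\le1/4$, such that the following holds.

\emph{(a)} We have $M^2(0)=0$, and for $0\le\theta'<\theta\le\theta_0$,
\[
\tfrac12(\theta^2-\theta'^2)\le M^2(\theta g_0)-M^2(\theta'g_0)\le2(\theta^2-\theta'^2).
\]

\emph{(b)} Let $f$ be smooth and supported in $[1/2,3/4]^d$, with $\int f=0$, $\|f\|_\infty\le\tau$ and $\|\partial_j^if\|_\infty\le C_2\tau\omega_j^i$ for $i\le r$ and $j\le d$. If $\epsilon$ is small enough in terms of $C_2$, then $P_{\theta g_0+f}\in\cP$ for $0\le\theta\le\theta_0$, and
\[
\tfrac12\|f\|_2^2-R\le M^2(\theta g_0+f)-M^2(\theta g_0)\le2\|f\|_2^2+R,\qquad R=C(\theta+\tau)\|f\|_* .
\]
\end{lemma}

Set $\Delta_{\max}=\theta_0^2/8$. Every value in $[0,\Delta_{\max}]$ equals $M^2(\theta g_0)$ for some $\theta\le\theta_0/2$.

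Fix a smooth, even function $\varphi\not\equiv0$ that vanishes near the integers and satisfies $|\varphi|\le1$ and $\varphi(t+1/2)=-\varphi(t)$. It has period one and mean zero. Divide the $j$-th side of $[1/2,3/4]^d$ into $J_j$ equal intervals. This produces \emph{cells}. A \emph{slab} is the set of all $u\in[0,1]^d$ whose first coordinate lies in one of the $J_1$ intervals.

Each slab is either inactive, in which case $f=0$ on it, or has a frequency $q\in\mathbb N$. On each cell of a slab with frequency $q$ we put
\begin{equation}\label{f}
f(u)=\pm\tau\,\varphi(4qJ_1u_1)\prod_{j\ge2}\varphi(4J_ju_j),
\end{equation}
with independent uniform signs for different cells. Outside the cells, $f=0$. With $c_\varphi=(\frac14\int_0^1\varphi^2)^d$, we have
\begin{equation}\label{norms}
\|f\|_2^2=c_\varphi\tau^2\times(\text{fraction of active slabs}),\qquad \|f\|_*\le\tau/(J_1\cdots J_d).
\end{equation}
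The second bound holds because $f$ integrates to zero along each coordinate within each cell. At most one cell therefore contributes to $\int_{[0,u]}f$.

\emph{Step 2: parts (a) and (b).} This step is standard. Choose $\theta\asymp\sqrt\Delta$ with $M^2(\theta g_0)=\Delta$. Replacing $\theta$ by $\theta+\epsilon/\sqrt n$ increases $M^2$ by at least $\epsilon\theta/\sqrt n$. The $\chi^2$-divergence per observation is at most $2\epsilon^2/n$. This gives the lower bound $\sqrt{\Delta/n}$.

Now let $\rho=n^{-4/(4+\kappa+1/s)}$, and assume $\sqrt{\Delta/n}\le\rho$. Write $\kappa_1=\kappa+1/s$. Take $J_j=\lceil\omega_j\rceil$ and give every slab frequency $1$. Then $\theta\lesssim\rho\sqrt n=\rho^{1/2-\kappa_1/8}$ and $\|f\|_*\le\tau\rho^{\kappa_1/2}$. Hence $R=o(\rho)$ and $M^2(\theta g_0+f)\ge\Delta+c_\varphi\tau^2/4$. If $f'$ is an independent copy of $f$, the $\chi^2$-divergence of the mixture from $P_{\theta g_0}^n$ equals
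\[
\E(1+\langle f,f'\rangle)^n-1\le\exp\Bigl(\frac{n^2\tau^4}{J_1\cdots J_d}\Bigr)-1\le e^{\epsilon^2}-1 .
\]
This proves the lower bound in (a). The one in (b) follows because $\rho_n\ge\rho_n^{\rm kn}$.

\emph{Step 3: the priors for part (c).} The construction rests on two lemmas.

\begin{lemma}\label{poly}
Let $\chi_1,\dots,\chi_N$ be continuous, even and $1$-periodic, and let $T_{(1)}<\dots<T_{(N)}$ be uniform order statistics on $[0,1]$. There is an even polynomial $p$ of degree less than $N$ such that
\[
\E\prod_{i=1}^N\chi_i(qT_{(i)})=p(1/q)\quad\text{for all }q\in\mathbb N,\qquad p(0)=\prod_{i=1}^N\int_0^1\chi_i .
\]
\end{lemma}

\begin{lemma}\label{interp}
Let $D,q\in\mathbb N$ and $\eta=(256D^2/q)^2$. Every even polynomial $p$ of degree at most $D$ with $p(0)=0$ satisfies
\[
|p(1/q)|\le\eta\max_{1\le i\le256D^2}|p(1/i)| .
\]
Moreover, there are weights $\gamma_1,\dots,\gamma_{256D^2}$ with $\sum_i|\gamma_i|\le\eta$ such that $p(1/q)=\sum_i\gamma_ip(1/i)$ for all these polynomials. For $D=1$ we may take $\gamma_i=0$.
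\end{lemma}

Let $\bar\Delta,\ell,\rho$ be as in \eqref{par}, so that $\omega_1=n\ell(\rho/\bar\Delta)^{1/2}\ge n\ell$. Put $D=1$ if $\Delta\le\Delta_0$, and $D=\lceil6\ell\rceil$ otherwise. Choose
\[
J_1=\lceil5n/D\rceil,\qquad J_j=\lceil\omega_j\rceil\ \ (j\ge2),\qquad q_*=\lceil10^5D\omega_1/n\rceil .
\]
Apply Lemma~\ref{interp} with $q=q_*$, using zero weights if $D=1$. Since $D\le7\ell$,
\begin{equation}\label{eta}
\eta\le10^{-3}\bar\Delta/\rho\le10^{-3},\qquad \tau^2/q_*^2\le\epsilon\bar\Delta .
\end{equation}
Under both priors the slabs are independent.
\begin{itemize}
\item Under $\Lambda_0$, a slab has frequency $i\le256D^2$ with probability $\gamma_i^+/2$.
\item Under $\Lambda_1$, it has frequency $q_*$ with probability $1/2$, and frequency $i\le256D^2$ with probability $\gamma_i^-/2$.
\end{itemize}
With the remaining probability the slab is inactive. All frequencies are at most $q_*$, and $q_*J_1\lesssim\omega_1$. So Lemma~\ref{embed}(b) applies.

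We use the laws $P_{\theta g_0+f}$, where $\theta$ is determined by
\[
M^2(\theta g_0)=\max\{\Delta-c_\varphi\tau^2/20,\,0\}.
\]
By \eqref{norms}, $R\lesssim(\log n)/n=o(\Delta_0)$. Under $\Lambda_1$, at least one third of the slabs are active with probability tending to one. On this event $M^2\ge\Delta+c_\varphi\tau^2/10$.

Under $\Lambda_0$, we have $f=0$ if $\Delta\le\Delta_0$. If $\Delta>\Delta_0$, then $\bar\Delta\le\Delta$. With probability at least $0.95$ the active fraction is at most $10\eta$, and then $f$ increases $M^2$ by at most
\[
20\eta c_\varphi\tau^2+R\le c_\varphi\epsilon\bar\Delta/50+o(\Delta_0)\le\min\{\Delta,\,c_\varphi\tau^2/20\}.
\]
In both cases $\Lambda_0(M^2\le\Delta)\ge0.95$.

\emph{Step 4: ranks do not distinguish the priors.} Reveal every observation outside the slabs completely. For an observation in a slab, reveal the slab, the rank of its first covariate within the slab, its other covariates and its response. These data determine all ranks of the first covariate.

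Condition on everything revealed except the responses in the slabs. The conditioning variables have the same law for every $f$, and the slabs are conditionally independent. The squared Hellinger distance $H^2$ between the two mixtures is therefore at most the sum over the slabs of the expected conditional squared Hellinger distances.

Consider a slab with $N$ observations, ordered by their first covariate. Given frequency $q$, the density of their responses relative to the uniform product law is
\[
1+\sum_{\emptyset\ne S\subset\{1,\dots,N\}}\tau^{|S|}\,\beta_S\,p_S(1/q)\prod_{i\in S}y_i,\qquad p_S(1/q)=\E\prod_{i\in S}\varphi(qT_{(i)}).
\]
Here $\beta_S$ is the average over the signs of the product, for $i\in S$, of the sign and the factors with $j\ge2$ in \eqref{f}. It does not depend on $q$, and $|\beta_S|\le1$. It vanishes unless every observation in $S$ shares its cell with another observation in $S$. Hence $\beta_S=0$ if $|S|=1$, and
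\[
\E(\beta_S^2\mid N)\le N/(J_2\cdots J_d)\le N\rho^{\kappa/2}.
\]

By Lemma~\ref{poly}, $p_S$ is even, has degree less than $N$ and vanishes at zero. Also $|p_S(1/i)|\le1$ for all $i\in\mathbb N$. The difference between its two prior averages, with inactive slabs contributing zero, is
\[
d_S=\tfrac12\Bigl(p_S(1/q_*)-\sum_i\gamma_ip_S(1/i)\Bigr).
\]
This vanishes if $N\le D$. If $N>D$, then Lemma~\ref{interp}, applied with $N$ in place of $D$, gives $|d_S|\le(256N^2/q_*)^2$.

Under $\Lambda_0$ the slab is inactive with probability at least $1/2$, so its mixed density is at least $1/2$. The products $\prod_{i\in S}y_i$ are orthonormal. The contribution of the slab to $H^2$ is thus at most
\[
2\,\E\sum_{|S|\ge2}\tau^{2|S|}\beta_S^2d_S^2\lesssim\frac{\tau^4\rho^{\kappa/2}}{q_*^4}\,\E\bigl(2^NN^9\1\{N>D\}\bigr).
\]
The count $N$ is binomial with mean at most $D/20$. The last expectation is therefore at most $Ce^{-D}\E(3e)^N\le Ce^{-D/2}$.

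There are $O(n)$ slabs. By \eqref{rel} and $s\kappa<1$,
\[
n\rho^{\kappa/2}=\Delta_0^{-2}(\rho/\rho_0)^{\kappa/2}\le\bar\Delta/\Delta_0^3 .
\]
Together with \eqref{eta} and the choice of $D$, this yields
\[
H^2\lesssim\epsilon^2(\bar\Delta/\Delta_0)^3e^{-D/2}\le\epsilon^2 .
\]
For small $\epsilon$ the total variation distance is at most $1/4$. This proves the lower bound for all tests that use the first covariate only through its ranks.

\emph{Step 5: arbitrary tests.} Let $Z$ collect the response and the other covariates.

\begin{lemma}\label{ramsey}
Consider finitely many laws of $(U^{(1)},Z)$. Assume that under each of them $U^{(1)}$ is uniform and the conditional density of $Z$ given $U^{(1)}=t$ is $L^1$-continuous in $t\in[0,1]$. Let $\psi$ be a test based on $n$ observations, and let $\eta'>0$. Then there are an absolutely continuous distribution function $F_1$ and a test $\psi'$, using the first covariate only through its ranks, with the following property. If $X^{(1)}=F_1^{-1}(U^{(1)})$, then $|\E\psi-\E\psi'|\le\eta'$ under each of the given laws.
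\end{lemma}

Apply the lemma to the supports of the two priors, with $\eta'=1/100$. Changing $F_1$ affects neither $M^2$ nor membership in $\cP$. So every test has sum of errors at least $0.63>\alpha$ at separation $c_\varphi\epsilon\rho/10$. The comparison with $\rho_n^{\rm kn}$ follows from $\rho\gtrsim\rho_0$ and the inequalities displayed before \eqref{par}. \qed

\subsection*{Proof of Corollary~\ref{est}}

Use $W_n$ with the parameters chosen above for $\Delta=\Delta_{\max}$. The upper bounds follow from \eqref{nu}, \eqref{bias} and \eqref{noise}. Conversely, an estimator with maximal risk $\varrho$ yields, by Markov's inequality, a test with separation $O(\varrho)$ at $\Delta=\Delta_{\max}$. The lower bounds thus follow from Theorem~\ref{main}. Finally, $(n\log n)^{-2s}$ is the largest of the three terms if $1/s>4+\kappa$, and is dominated by the second term otherwise. \qed

\subsection*{Proof of Proposition~\ref{indep}}

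Only the lower bound needs proof. Let $\tau^2=\epsilon\rho_0$ and $q=\lceil\rho_0^{-1/(2s)}/n\rceil$. Divide $[0,1]$ into $n$ equal slabs, and put $f(u)=\pm\tau\varphi(qnu)$ with an independent sign on each slab. Under the alternative, $Y=f(U)+\varepsilon$ with independent standard normal $\varepsilon$. Under the null, $Y$ is independent of $U$ and distributed as $\tau\varphi(T)+\varepsilon$ with $T$ uniform. The null law has $M^2=0$.

The law of $\varphi(T)$ is symmetric. Under the alternative, the response therefore has the null distribution conditionally on any slab, and the copula is within $1/n$ of $\Pi$. By \ref{R1} and \ref{R2}, $\Gamma-wf$ and its first $r$ derivatives are $O(1/n)$. Hence $M^2\gtrsim\tau^2$, and \ref{R4} holds for small $\epsilon$ by the bound \eqref{tail} below.

Consider a slab with $N$ observations. Relative to the standard normal product law, the ordered responses have the mixed density
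\[
h_q(y)=\E\Bigl(\cosh\Bigl(\sum_i t_iy_i\Bigr)e^{-\sum_it_i^2/2}\Bigr),\qquad t_i=\tau\varphi(qT_{(i)}).
\]
For every $q\in\mathbb N$ we have $h_q\ge e^{-N/2}$ and $|h_q(y)-1|\le\tau^2(N+e^{\sum|y_i|})$. Apply Lemma~\ref{poly} for each sign. It shows that $h_q(y)$ is an even polynomial in $1/q$ of degree less than $N$, whose value at zero is the null density $h_\infty(y)$. Lemma~\ref{interp} now gives
\[
|h_q(y)-h_\infty(y)|\le2(256N^2/q)^2\tau^2\bigl(N+e^{\sum|y_i|}\bigr).
\]
The squared Hellinger distance in the slab is thus at most $C^N\tau^4/q^4$. Since $N\sim\mathrm{Bin}(n,1/n)$, summation over the slabs yields
\[
H^2\lesssim n\tau^4/q^4\le\epsilon^2n^5\rho_0^{2+2/s}=\epsilon^2 .
\]
Lemma~\ref{ramsey} completes the proof. \qed

\subsection*{Proof of Corollary~\ref{xi}}

Let $W_n(y)$ be the statistic \eqref{W} with residuals $\1\{Y_i\le y\}$ and $\omega_1=\lceil c\log n\rceil\lambda$. Put $G_y(u)=\PP(Y\le y\mid U=u)\1_{[0,1]}(u)$. Then $\|G_y(\cdot+t)-G_y\|_2^2\lesssim|t|^{2s}$, which implies \ref{R4} for $G_y$ with a constant independent of $y$. For small $c$, \eqref{var} and \eqref{bias} give
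\[
\sup_y\E\bigl|W_n(y)-\|G_y\|_2^2\bigr|\lesssim(n\log n)^{-2s}.
\]
Since $\xi=6\int\|G_y\|_2^2\dd F_0(y)-2$, we estimate $\xi$ by averaging $6W_n(y)-2$ over the responses $y$ in part $0$. This adds an error of order $n^{-1/2}$.

For the lower bound, use the priors of Step 3 with $\Delta=\Delta_1$, but with $\theta=0$. Under $P_f$,
\[
\PP(F_0(Y)\le v\mid U=u)=v-\sqrt3\,v(1-v)f(u),\qquad \xi=\tfrac35\|f\|_2^2 .
\]
The H\"older condition holds for small $\epsilon$, since $|f(u)-f(u')|\lesssim\tau\min\{1,\omega_1|u-u'|\}\le\sqrt\epsilon\,|u-u'|^s$. Except for total probability $1/10$, we have $\|f\|_2^2\le c_\varphi\tau^2/100$ under $\Lambda_0$ and $\|f\|_2^2\ge c_\varphi\tau^2/3$ under $\Lambda_1$. Steps 4 and 5 apply unchanged, and $\tau^2\asymp(n\log n)^{-2s}$. \qed

\section{Proofs of Auxiliary Lemmas}\label{appB}

\subsection*{Proof of Lemma~\ref{mult}}

The absolute values of the coefficients of $T_D$ sum to at most $3^D$. By \eqref{PD}, $\sum_l|p_{D,l}|\le C^D$, which gives the bound on $b_D$.

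The difference of two independent Gamma$(l,1)$ variables has characteristic function $(1+\zeta^2)^{-l}$. Expanding the convolution integral by the binomial theorem shows that its density is
\[
e^{-|t|}\sum_{i<l}\binom{2l-2-i}{l-1}2^{i+1-2l}\frac{|t|^i}{i!}.
\]
Hence $t\mapsto\E\,b_D(\mathrm{Poi}(|t|))$ has Fourier multiplier $P_D(1/(1+\zeta^2))$. By Poisson thinning, $K_j(t)=\lambda_j\E\,b_{D_j}(\mathrm{Poi}(\lambda_j|t|))$, which identifies $\mu_j$. For $r=D_j=1$ this is the representation of the Laplace kernel by random binning, in the spirit of \citet{RR}.

For $\zeta\ne0$, define $\theta\in(0,\pi/2)$ by $\tan\theta=\lambda_j/|\zeta|$, and put $y=\omega_j/|\zeta|=D_j\tan\theta\ge D_j\theta$. Inserting $z=\sin^2\theta$ in \eqref{PD} gives
\[
1-\mu_j(\zeta)=\bigl(\sin(D_j\theta)/y\bigr)^{2r}\le y^{-2r}.
\]
If $y\le\pi/2$, then $0\le\sin(D_j\theta)/y\le(\sin y)/y\le1-y^2/8$. If $y>\pi/2$, then $|\sin(D_j\theta)|/y\le2/\pi$. The lower bound on $\mu_j$ follows. \qed

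\subsection*{Proof of Lemma~\ref{embed}}

Let $\vartheta_g$ be the pseudo-true parameter of $P_g$. The copulas of $P_g$ and $P_{g'}$ differ by at most $\|g-g'\|_*$, so $|\vartheta_g-\vartheta_{g'}|\lesssim\|g-g'\|_*$. We have
\[
\Gamma_g=gA(\cdot,\vartheta_g)-B(\cdot,\vartheta_g),\qquad A(\cdot,\vartheta_0)=w,\qquad B(\cdot,\vartheta_0)=0,
\]
where $\vartheta_0=\vartheta^*(\Pi)$. Since $wg_0=g_0$ and $\|g_0\|_2=1$, condition \ref{R1} gives, for small $\theta$ and $\theta'$,
\[
\|\Gamma_{\theta g_0}-\Gamma_{\theta'g_0}-(\theta-\theta')g_0\|_2\le C\|g_0\|_*|\theta-\theta'|,
\]
with $C$ independent of $g_0$. Fix a $g_0$ that oscillates so fast that $C\|g_0\|_*\le1/10$. Part (a) then follows from
\[
M^2(\theta g_0)-M^2(\theta'g_0)=\langle\Gamma_{\theta g_0}-\Gamma_{\theta'g_0},\,\Gamma_{\theta g_0}+\Gamma_{\theta'g_0}\rangle .
\]

For (b), let $g=\theta g_0+f$. Condition \ref{R3} holds if $\theta_0$ and $\epsilon$ are small. The function $\Gamma_g$ is the sum of $h=fA(\cdot,\vartheta_g)$ and a function whose derivatives up to order $r$ are $O(\theta_0+\tau)$. The Fourier tails of the latter are $O((\theta_0+\tau)^2t^{-2r})$. For $h$ we have
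\begin{equation}\label{tail}
\int_{|\zeta_j|>t}|\widehat h|^2\le\min\{\|h\|_2^2,\,t^{-2r}\|\partial_j^rh\|_2^2\}\lesssim\tau^2\min\{1,(\omega_j/t)^{2r}\}\le\epsilon t^{-2s_j}.
\end{equation}
So \ref{R4} holds if $\theta_0$ and $\epsilon$ are small.

Finally, put $A_\theta=A(\cdot,\vartheta_{\theta g_0})$. Then $\Gamma_g=\Gamma_{\theta g_0}+fA_\theta+O(\|f\|_*)$ uniformly. For small $\theta_0$ we have $1/2\le A_\theta^2\le2$ on the support of $f$. One integration by parts in each coordinate gives
\[
|\langle\Gamma_{\theta g_0}A_\theta,f\rangle|\le\|f\|_*\,\|\partial_1\cdots\partial_d(\Gamma_{\theta g_0}A_\theta)\|_1\lesssim\theta\|f\|_* .
\]
Expanding $\|\Gamma_g\|_2^2$ and using $\|f\|_*\le\tau$ proves the claim. \qed

\subsection*{Proof of Lemma~\ref{poly}}

We use the iterated integrals of \citet{Chen} and the time-reversal argument known from symmetric product formulas \citep[see, e.g.,][]{LKW}. Work in the free associative algebra on letters $\mathsf a_1,\dots,\mathsf a_N$, with all words longer than $N$ set to zero. Let $x(t)=\sum_i\chi_i(t)\mathsf a_i$, and let $R_z$ solve
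\[
R_z'(t)=zR_z(t)x(t),\qquad R_z(0)=1 .
\]
By Picard iteration, the coefficient of $\mathsf a_1\cdots\mathsf a_N$ in $R_{1/q}(q)$ is
\[
q^{-N}\int_{0<t_1<\dots<t_N<q}\prod_i\chi_i(t_i)\dd t=\frac1{N!}\,\E\prod_i\chi_i(qT_{(i)}).
\]
Periodicity of $x$ gives $R_z(q)=R_z(1)^q$ for all integers $q$. Evenness gives $R_{-z}(1)=R_z(-1)=R_z(1)^{-1}$.

Write $\log R_z(1)=\sum_{i=1}^Nz^i\mathsf L_i$, where $\mathsf L_i$ is a combination of words of length $i$ that does not depend on $z$. This logarithm is odd in $z$, so $\mathsf L_i=0$ for even $i$. Therefore
\[
R_{1/q}(q)=\exp\bigl(\mathsf L_1+q^{-2}\mathsf L_3+q^{-4}\mathsf L_5+\cdots\bigr).
\]
The coefficient of a word of length $N$ on the right is an even polynomial in $1/q$ of degree less than $N$. Its value at zero is read off from $\exp(\mathsf L_1)$, where $\mathsf L_1=\int_0^1x(t)\dd t$. \qed

\subsection*{Proof of Lemma~\ref{interp}}

Related bounds for polynomials sampled at reciprocals of integers appear in \citet{LKW} and \citet{CGV}. We give a direct proof of the form needed here.

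The inequality is trivial for $q\le256D^2$, so let $q>256D^2$. Denote the maximum in the statement by $\mathfrak m$, and define
\[
\tilde p(x)=p\Bigl(\frac x{16D}\Bigr),\qquad \Phi(x)=\tilde p(x)\Bigl(\frac{\sin2x}{2x}\Bigr)^{4D}.
\]
The function $\Phi$ is entire of exponential type at most $8D$ and bounded on $\R$. Bernstein's inequality for such functions gives $\|\Phi'\|_\infty\le8D\|\Phi\|_\infty$ and $\|\Phi''\|_\infty\le64D^2\|\Phi\|_\infty$.

For $|x|\ge1$, Chebyshev's growth bound for polynomials and $\sin^41>1/2$ yield
\[
|\tilde p(x)|\le(4|x|)^D\sup_{[-1/2,1/2]}|\tilde p|\le(8|x|)^D\sup_{[-1,1]}|\Phi| .
\]
Since $8|x|\le(2|x|)^4$ for $|x|\ge1$, the supremum of $|\Phi|$ over $\R$ is attained in $[-1,1]$.

Every point of $[-1,1]$ is within $1/(16D)$ of a point $\pm16D/i$ with $16D\le i\le256D^2$. At these points $|\Phi|\le\mathfrak m$. Thus $\|\Phi\|_\infty\le\mathfrak m+\|\Phi\|_\infty/2$, that is, $\|\Phi\|_\infty\le2\mathfrak m$. As $\Phi(0)=\Phi'(0)=0$, it follows that $|\Phi(x)|\le64D^2x^2\mathfrak m$. At $x=16D/q\le1/(16D)$, the second factor in the definition of $\Phi$ is at least $1/2$. Hence
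\[
|p(1/q)|\le128D^2(16D/q)^2\mathfrak m\le\eta\,\mathfrak m .
\]

The map $(p(1/i))_{i\le256D^2}\mapsto p(1/q)$ is therefore a linear functional of norm at most $\eta$ on a subspace of $\R^{256D^2}$ with the maximum norm. A Hahn--Banach extension provides the weights. For $D=1$ the only admissible polynomial is zero. \qed

\subsection*{Proof of Lemma~\ref{ramsey}}

We adapt the reduction of \citet{DKN}. Put $\eta=\eta'/3$. Consider the conditional densities $p_{\mathbf t}$ of $\mathbf Z=(Z_1,\dots,Z_n)$ given $(U_1^{(1)},\dots,U_n^{(1)})=\mathbf t$. As $\mathbf t$ ranges over $[0,1]^n$ and the law ranges over the finite family, they form a compact subset of $L^1$. Fix a finite $\eta$-net of this set.

For positive integers $\mathbf a=(a_1<\dots<a_n)$ and a permutation $\sigma$, define
\[
\psi_{\mathbf a}(\sigma,\mathbf z)=\E\,\psi\bigl((a_{\sigma(i)}+V_i,z_i)_{i\le n}\bigr),
\]
where the $V_i$ are independent and uniform on $[0,1]$. Colour $\mathbf a$ by the integers $\lfloor\eta^{-1}\int\psi_{\mathbf a}(\sigma,\cdot)\,p\rfloor$, with $\sigma$ ranging over the permutations and $p$ over the net. There are finitely many colours. By the infinite Ramsey theorem, there is a sequence $b_1<b_2<\cdots$ all of whose $n$-element subsets have the same colour.

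Let $\psi'=\psi_{(b_1,\dots,b_n)}$, evaluated at the rank vector $\sigma$ of the first covariate. For every $n$-element subset $\mathbf a$ of the sequence, and all $\sigma$ and $\mathbf t$,
\begin{equation}\label{colour}
\Bigl|\int(\psi_{\mathbf a}-\psi')(\sigma,\cdot)\,p_{\mathbf t}\Bigr|\le2\eta .
\end{equation}

Let $F_1$ be the uniform distribution on $\bigcup_{i\le K}[b_i,b_i+1]$. Almost surely $X^{(1)}=b_I+V$, where $I=\lceil KU^{(1)}\rceil$ and $V=KU^{(1)}-I+1$. Replace the conditional law of $Z$ given $U^{(1)}$ by its value at $I/K$. By uniform continuity, this changes the law of the sample by $o(1)$ in total variation as $K\to\infty$. Under the modified law, $V$ is independent of $(I,Z)$. The $n$ indices $I$ are distinct with probability $1-o(1)$. Conditioning on them and applying \eqref{colour} gives $|\E\psi-\E\psi'|\le2\eta+o(1)$. It remains to choose $K$ large. \qed

\end{document}
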